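\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\title{Standard Transformers Achieve the Exact Minimax Rate in Nonparametric Regression with Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lai and Sun proved that least squares over standard Transformers estimates a $C^{s,\lambda}$ function on $[0,1]^{d\times n}$ from $m$ independent observations at the rate $m^{-2\gamma/(2\gamma+dn)}(\log m)^2$, where $\gamma=s+\lambda$. We determine how far independence can be relaxed. For $\beta$-mixing inputs with an arbitrary marginal and martingale noise, the rate $m^{-2\gamma/(2\gamma+dn)}$ is attainable if and only if $\beta_k=\mathcal O(k^{-2\gamma/(dn)})$. A least squares Transformer with one attention head and several truncated exits attains it, with no logarithmic factor. The same estimator is minimax optimal under every slower polynomial decay. The estimator of Lai and Sun can lose a power of $m$ under every polynomial decay. For serially correlated noise we find the minimax exponent, which has three regimes, and attain it with Transformers. For independent data we also remove all bounds on the weights.
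\end{abstract}

\section{Introduction}

\subsection{Background}

The approximation theory of Transformers \cite{vaswani} began with universality \cite{yun} and now includes rates for H\"older functions \cite{jiao,lai,he}. Lai and Sun \cite{lai} treat every smoothness $\gamma=s+\lambda$. Their main statistical result \cite[Theorem 3]{lai} concerns least squares over truncated Transformers with $n$ attention layers, $\mathcal O(m^{dn/(2\gamma+dn)})$ parameters and polynomially bounded weights. For $m$ independent observations with Gaussian noise, the squared error is $\mathcal O(m^{-2\gamma/(2\gamma+dn)}(\log m)^2)$ with high probability. This is Stone's rate \cite{stone} up to the logarithm.

For ReLU feedforward networks, the logarithm was removed by Ou and B\"olcskei \cite{ou} in the Lipschitz case and by Nagler \cite{nagler} for all $\gamma$. These works build on the very deep networks of Yarotsky \cite{yarotsky}. Transformers can emulate feedforward networks \cite[Lemma 8]{lai}, \cite{hong}. We therefore regard the exact rate for independent data and bounded weights as known.

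Transformers, however, are usually trained on windows cut from one long sequence, and such windows are dependent. Jiao et al.\ \cite{jiao} studied this setting under $\beta$-mixing and obtained suboptimal rates. For feedforward networks, rates that are optimal up to logarithms are known under exponential mixing \cite{kurisu}; see \cite{kohler} for gradient descent with dependent data. Under polynomial mixing, the usual blocking argument \cite{yu} loses a power of $m$. This loss can be avoided under additional conditions on the design density \cite{baraud} or under norm equivalence conditions on the class \cite{ziemann,ziemann2}. Deb and Mukherjee \cite{deb} showed that empirical processes over sufficiently large classes can keep their independent rates under long-range dependence. The theorem of Lai and Sun allows every marginal distribution, and we know of no sharp result for dependent data at that level of generality. Our main question is the following.

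\textit{How much dependence is compatible with the rate $m^{-2\gamma/(2\gamma+dn)}$, what is the minimax rate beyond that point, and do Transformers attain it?}

The bounds of \cite{lai,ou,nagler} also rely on restrictions on the weights. This leads to a second question.

\textit{Does least squares over softmax Transformers attain the exact rate when the weights are unrestricted?}

\subsection{Main Results}

We use the architecture of \cite{lai}. An embedding layer is a map $\X\mapsto\boldsymbol W_{EB}\X+\boldsymbol B_{EB}$. A feedforward block of size $(L,W)$ applies to each column the same ReLU network with $L-1$ hidden layers of width $W$. A self-attention layer of size $(H,S)$ is
\[
\X\mapsto\X+\sum_{h=1}^H\boldsymbol W_O^{(h)}\boldsymbol W_V^{(h)}\X\,
\sigma_S\bigl(\X^\top\boldsymbol W_K^{(h)\top}\boldsymbol W_Q^{(h)}\X\bigr),
\]
where $\sigma_S$ is the column-wise softmax and the key, query and value matrices have $S$ rows. A Transformer is an embedding followed by alternating feedforward blocks and attention layers. Its size tuple lists their sizes, and its dimension vector lists the successive token dimensions. We write $\sigma_R(y)=\max\{y,0\}$ and $f_{tr,b}(y)=\max\{\min\{y,b\},-b\}$.

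Fix $s\in\mathbb N_{\ge0}$, $0<\lambda\le1$ and $B>0$, and put
\[
\gamma=s+\lambda,\qquad D=dn,\qquad a=2\gamma/D,\qquad \epsilon_j=2^{-aj}.
\]
The ball $\mathcal H_B\subset C^{s,\lambda}([0,1]^{d\times n})$ consists of the functions whose derivatives of order at most $s$ are bounded by $B$ and whose derivatives of order $s$ are $\lambda$-H\"older with constant $B$.

\paragraph{The model.} We observe $(\X_i,Y_i)$, $i\in[m]$, where
\[
Y_i=f_0(\X_i)+\xi_i+\zeta_i .
\]
For random elements $U,V$, let $\beta(U,V)$ be the total variation distance between their joint law and the product of their laws. Set
\[
\beta_k=\sup_i\beta\bigl((\X_l,\zeta_l)_{l\le i},\,(\X_l,\zeta_l)_{l\ge i+k}\bigr),\qquad k\ge1 .
\]
We assume the following.
\begin{itemize}
\item[(A1)] $f_0\in\mathcal H_B$, and all $\X_i$ have the same, arbitrary, law $\mu$ on $[0,1]^{d\times n}$.
\item[(A2)] For some filtration $(\mathcal A_i)$, $\X_i$ is $\mathcal A_{i-1}$-measurable, $\xi_i$ is $\mathcal A_i$-measurable, and $\E[e^{\theta\xi_i}\mid\mathcal A_{i-1}]\le e^{\theta^2\sigma^2/2}$ for all $\theta\in\R$. Here $\sigma>0$.
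\item[(A3)] $|\zeta_i|\le1$ and $\E[\zeta_i\mid\X_i]=0$.
\item[(A4)] $\beta_k\le c_\beta k^{-r}$ for all $k\ge1$, where $r,c_\beta>0$.
\end{itemize}
In the \emph{independent model} of \cite{lai}, the $\X_i$ are i.i.d., the $\xi_i$ are i.i.d.\ $N(0,\sigma^2)$ and independent of the inputs, and $\zeta\equiv0$.

The assumptions also cover next-token regression. There $\X_i$ is a window of $n$ tokens from a stationary mixing sequence and $Y_i\in[0,1]$ is a coordinate of the next token. If the conditional mean of $Y_i$ given the whole past depends only on the window, we may take $\zeta\equiv0$. Otherwise we take $\xi\equiv0$.

Constants, including those in $\lesssim$, depend only on $d,n,s,\lambda,B,\sigma,r,c_\beta$ unless stated otherwise. We assume $m\ge2$.

\paragraph{The estimator.} Let $A$ and $C_0$ be the constants of Lemma \ref{nagler} below, which depend only on $\gamma$ and $D$. Put $\ell_j=A(2^{j+1}-2)$ and $W=D+2A$. For $J\ge1$, consider the Transformers with size tuple and dimension vector
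\begin{equation}\label{arch}
\{(2,D),(1,D),(\ell_J+1,W)\},\qquad
\begin{pmatrix}d&d+n&2D&1\end{pmatrix}.
\end{equation}
For $j\in[J]$, the \emph{exit} $g_j(\X)$ is a trainable affine function of the first column of hidden layer $\ell_j$ in the last block. The last exit $g_J$ is the usual output at the first token. Instead of truncating once, we limit how much each exit may correct the previous prediction:
\begin{equation}\label{exits}
F_0=0,\qquad F_j=F_{j-1}+f_{tr,\,b\epsilon_{j-1}}(g_j-F_{j-1}),\qquad b=2\sqrt D\,C_0B .
\end{equation}
Let $\F_J$ be the set of all functions $F_J$ obtained when every weight ranges over $[-\Lambda,\Lambda]$, where $\Lambda=\max\{n,\sqrt DB\}$. Since $f_{tr,c}(y)=\sigma_R(y+c)-\sigma_R(y-c)-c$, the recursion can be carried out in a bounded number of extra channels. Thus $F_J$ is itself the output of a standard Transformer with one head and $\mathcal O(2^J)$ parameters.

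A \emph{least squares estimator} over a class is any measurable choice $\widehat f$ from it whose loss $\frac1m\sum_i(f(\X_i)-Y_i)^2$ is within $1/m$ of the infimum. Let $J(\kappa)$ be the least $J\ge1$ with $\epsilon_J^2\le m^{-\kappa}$. Three exponents will appear:
\[
\kappa_1=\frac{2\gamma}{2\gamma+dn},\qquad
\kappa_2=\frac r{r+1},\qquad
\kappa_3=\frac{2\gamma r}{\gamma(r+1)+r\,dn}.
\]

\begin{theorem}\label{main}
Let $\widehat f$ be a least squares estimator over $\F_J$ with $J=J(\kappa_1)$. Under (A1)--(A4) with $\zeta\equiv0$,
\[
\E\|\widehat f-f_0\|_{L^2(\mu)}^2\lesssim m^{-2\gamma/(2\gamma+dn)}+m^{-r/(r+1)} .
\]
If in addition the $\X_i$ are independent, then $\|\widehat f-f_0\|_{L^2(\mu)}^2\lesssim m^{-2\gamma/(2\gamma+dn)}$ with probability at least $1-\exp(-m^{dn/(2\gamma+dn)})$.
\end{theorem}

This estimator has $\mathcal O(m^{dn/(4\gamma+2dn)})$ parameters and uses no information about $\mu$ or the dependence. It keeps the independent rate for all $r\ge2\gamma/(dn)$. When $dn>2\gamma$, this range includes mixing coefficients that are not summable.

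Serially correlated noise brings in the third exponent.

\begin{theorem}\label{general}
Let $\widehat f$ be a least squares estimator over $\F_J$ with $J=J(\min\{\kappa_1,\kappa_3\})$, and put $\kappa_*=\min\{\kappa_1,\kappa_2,\kappa_3\}$. Under (A1)--(A4),
\[
\E\|\widehat f-f_0\|_{L^2(\mu)}^2\lesssim m^{-\kappa_*}\Gamma_m ,
\]
where $\Gamma_m=1$ if exactly one of the three exponents equals $\kappa_*$, and $\Gamma_m=(\log m)^2$ otherwise.
\end{theorem}

The strict minimum is $\kappa_1$ when $r>\max\{1,a\}$. It is $\kappa_2$ when $a>\max\{r,2r/(r+1)\}$, and $\kappa_3$ when $r<1$ and $a<2r/(r+1)$. For $r\ge1$ the estimators in the two theorems coincide.

We turn to lower bounds. Let $\bar\beta=(\bar\beta_k)$ be a nonincreasing sequence in $[0,1]$. Define $\mathfrak M_m(\bar\beta)=\inf_{\widetilde f}\sup\E\|\widetilde f-f_0\|^2_{L^2(\mu)}$. The infimum is over all estimators. The supremum is over stationary models satisfying (A1)--(A3) and $\beta_k\le\bar\beta_k$, with i.i.d.\ $N(0,\sigma^2)$ variables $\xi_i$ independent of $(\X_l,\zeta_l)_l$. Let $\mathfrak M^0_m(\bar\beta)$ be the same quantity under the restriction $\zeta\equiv0$.

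\begin{theorem}\label{lower}
If $\bar\beta_k=\min\{1,c_\beta k^{-r}\}$, then for all large $m$,
\[
\mathfrak M^0_m(\bar\beta)\gtrsim m^{-\kappa_1}+m^{-\kappa_2},\qquad
\mathfrak M_m(\bar\beta)\gtrsim m^{-\kappa_*}.
\]
For an arbitrary nonincreasing $\bar\beta$,
\[
\mathfrak M_m^0(\bar\beta)=\mathcal O\bigl(m^{-2\gamma/(2\gamma+dn)}\bigr)
\quad\Longleftrightarrow\quad
\bar\beta_k=\mathcal O\bigl(k^{-2\gamma/(dn)}\bigr).
\]
\end{theorem}

A sharper analysis of the class used in \cite{lai} could not give Theorem \ref{main}.

\begin{proposition}\label{failure}
Let $1\le N\le m$. Let $\F$ be a class of functions bounded by $B$ that can take any prescribed values in $[-B,B]$ at the points $(l/N)\boldsymbol E_{11}$, $0\le l\le N$. Here $\boldsymbol E_{11}$ is the matrix unit. Then there are a model satisfying (A1)--(A4), with Gaussian noise and $\zeta\equiv0$, and an exact least squares estimator over $\F$ such that
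\[
\E\|\widehat f-f_0\|_{L^2(\mu)}^2\gtrsim(N/m)^{r/(r+1)}.
\]
\end{proposition}

The class in \cite[Theorem 3]{lai} has this property with $N\asymp m^{dn/(2\gamma+dn)}$. Indeed, one may switch attention off and interpolate in the coordinate $X_{11}$ with one hidden layer of $N$ units and weights $\mathcal O(N)$. Some least squares solution in that class therefore has risk at least of order $m^{-\kappa_1\kappa_2}$. For $\gamma=1$, $dn=8$ and $r=1/4$, this is $m^{-1/25}$, while Theorem \ref{main} gives $m^{-1/5}$.

Our last theorem answers the second question in the setting of \cite{lai}, with a single truncation.

\begin{theorem}\label{free}
Consider the independent model.
\begin{itemize}
\item[(1)] Let $J=J(\kappa_1)$. Let $\widehat f$ be a least squares estimator over the functions $f_{tr,B}\circ g_J$, with architecture \eqref{arch} and arbitrary real weights. Then $\|\widehat f-f_0\|_{L^2(\mu)}^2\lesssim m^{-2\gamma/(2\gamma+dn)}$ with probability at least $1-\exp(-m^{dn/(2\gamma+dn)})$.
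\item[(2)] Suppose an estimator takes values in the truncated outputs of one architecture with $P$ parameters and at most $H_0$ heads in total. If its expected risk is $\mathcal O(m^{-2\gamma/(2\gamma+dn)})$ uniformly over $\mathcal H_B$ for uniform $\mu$, then $P\gtrsim m^{dn/(4\gamma+2dn)}$. The constant also depends on $H_0$ and on the constant in the risk bound.
\end{itemize}
\end{theorem}

\subsection{Our Contributions}

\begin{itemize}
\item We extend \cite[Theorem 3]{lai}, without its logarithm, to the largest range of $\beta$-mixing rates for which this is possible. Outside that range we obtain the exact minimax rate under every polynomial decay (Theorems \ref{main} and \ref{lower}).
\item We determine the minimax exponent for serially correlated noise and attain it with Transformers (Theorems \ref{general} and \ref{lower}). A gap of at most $(\log m)^2$ remains on the boundaries between the three regimes.
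\item We identify why a single truncation fails and how to repair it. A slowly mixing sample leaves much of $\mu$ unvisited, and a large network can make errors of order one there. Under \eqref{exits}, an error much larger than $\epsilon_j$ is already visible at exit $j$, which ranges over a small class.
\item For independent data we obtain the exact rate without weight constraints. The number of parameters is the least possible, in order, for a bounded number of heads (Theorem \ref{free}).
\end{itemize}

The approximation result that we use, and with it the reduction in size relative to \cite{lai}, is Nagler's. Building a predictor from geometrically shrinking corrections is an algorithmic form of chaining, used in online learning in \cite{gaillard}. Chaining combined with coupling goes back to \cite{dmr}. The offset form of the basic inequality follows \cite{liang,ziemann}.

\subsection{Organization of This Paper}

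Section \ref{proofs} derives the main results from intermediate statements. Sections \ref{s:cover}--\ref{s:runs} prove those statements, and Section \ref{s:end} concludes.

\section{Proofs of Main Results}\label{proofs}

Write $\mu_m$ for the empirical law of the inputs. Let $\|\cdot\|_\mu$ and $\|\cdot\|_m$ be the norms of $L^2(\mu)$ and $L^2(\mu_m)$, and put $\langle\xi,u\rangle_m=\frac1m\sum_i\xi_iu(\X_i)$. If $J=J(\kappa)$ with $0<\kappa\le\kappa_1=a/(a+1)$, then $4^J\asymp m^{\kappa/a}$, and so
\begin{equation}\label{size}
\epsilon_J^2+4^J/m\lesssim m^{-\kappa},\qquad \log m\lesssim2^J .
\end{equation}
We will repeatedly use the following consequence of the inequalities of Jensen and Markov. If $\E e^{U_g}\le1$ for each $g$ in a finite set $G$, then
\begin{equation}\label{max}
\E\max_gU_g\le\log|G|,\qquad
\mathbb P\Bigl(\max_gU_g>\log|G|+t\Bigr)\le e^{-t}.
\end{equation}

\subsection{Proof of Theorem \ref{main}}

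The next proposition, proved in Section \ref{s:cover}, contains all that we need to know about $\F_J$.

\begin{proposition}\label{cover}
Let $f_0\in\mathcal H_B$ and $J=J(\kappa)$, with $0<\kappa\le\kappa_1$ fixed. There are a nonrandom finite set $\U\subset\F_J-f_0$, maps $u\mapsto u_j$ defined on $\U$ for $0\le j\le J$, and a constant $C_1\ge1$ such that:
\begin{itemize}
\item[(i)] every element of $\F_J-f_0$ is within $1/m$ of $\U$ in the supremum norm, and some $u^*\in\U$ satisfies $\|u^*\|_\infty\le C_1\epsilon_J$;
\item[(ii)] $u_0=0$, $u_J=u$, $|u_j|\le|u|$ pointwise, and $\|u-u_j\|_\infty\le C_1\epsilon_j$;
\item[(iii)] $\log|\{u_j:u\in\U\}|\le C_14^j$.
\end{itemize}
\end{proposition}

Martingale noise is handled without any mixing assumption.

\begin{lemma}\label{basic}
Let $\widehat f$ be a least squares estimator over a uniformly bounded class $\F$. Let $\U\subset\F-f_0$ be nonrandom and finite, and let $u^*\in\U$. Suppose that $\widehat u\in\U$ is within $1/m$ of $\widehat f-f_0$ at every $\X_i$. Under (A1)--(A3),
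\[
\|\widehat u\|_m^2\le3\|u^*\|_\infty^2+R+4\langle\zeta,\widehat u-u^*\rangle_m ,
\]
where $\mathbb P\bigl(R>C(1+\log|\U|+t)/m\bigr)\le2e^{-t}$ for all $t\ge0$. The constant $C$ also depends on the bound on $\F$.
\end{lemma}

\begin{proof}
Compare the losses of $\widehat f$ and $f_0+u^*$, and then replace $\widehat f-f_0$ by $\widehat u$. This gives
\[
\|\widehat u\|_m^2\le\|u^*\|_m^2+2\langle\xi+\zeta,\widehat u-u^*\rangle_m+\rho,
\qquad \rho=\frac Cm\Bigl(1+\frac1m\sum_i|\xi_i|\Bigr).
\]
Let $\Xi$ be the maximum of $\langle\xi,u\rangle_m-\frac14\|u\|_m^2$ over $u\in\U\cup(-\U)$. Then
\[
2\langle\xi,\widehat u-u^*\rangle_m\le4\Xi+\tfrac12\|\widehat u\|_m^2+\tfrac12\|u^*\|_m^2,
\]
so the claimed inequality holds with $R=8\Xi+2\rho$. Successive conditioning in (A2) gives, for each fixed $u$,
\[
\E\exp\Bigl(\frac m{2\sigma^2}\bigl(\langle\xi,u\rangle_m-\tfrac14\|u\|_m^2\bigr)\Bigr)\le1,
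\qquad \E e^{\sum_i|\xi_i|}\le(2e^{\sigma^2/2})^m .
\]
The tail bound follows from \eqref{max} and Markov's inequality.
\end{proof}

Dependence enters when we pass from $\mu_m$ to $\mu$. The proof of the following comparison is in Section \ref{s:norm}.

\begin{proposition}\label{norm}
Assume (A1) and (A4), and let $\U$ be as in Proposition \ref{cover}. There are a constant $C_2$ and a random variable $Z\ge0$ such that
\[
\|u\|_\mu^2\le C_2\bigl(\|u\|_m^2+\epsilon_J^2+Z\bigr)\quad\text{for all }u\in\U,
\qquad \E Z\lesssim m^{-\kappa_1}+m^{-\kappa_2}.
\]
If the $\X_i$ are independent, then $Z\lesssim(4^J+t)/m$ with probability at least $1-Je^{-t}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Choose $\widehat u\in\U$ within $1/m$ of $\widehat f-f_0$ in the supremum norm. By \eqref{exits}, the class $\F_J$ is bounded by $b/(1-2^{-a})$. Lemma \ref{basic} and Propositions \ref{cover} and \ref{norm} give
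\[
\|\widehat f-f_0\|_\mu^2\le C\bigl(m^{-2}+\epsilon_J^2+R_++Z\bigr).
\]
Since $\log|\U|\le C_14^J$, we have $\E R_+\lesssim4^J/m$. The first assertion now follows from \eqref{size}. For the second, use the tail bounds for $R$ and $Z$ with $t=m^{D/(2\gamma+D)}+\log(J+2)$, and note that $t/m\lesssim m^{-\kappa_1}$.
\end{proof}

\subsection{Proof of Theorem \ref{general}}

It remains to control the term involving $\zeta$. This is done in Section \ref{s:noise}.

\begin{proposition}\label{noise}
In the setting of Theorem \ref{general}, for every fixed $c>0$,
\[
\E\max_{u\in\U}\bigl(\langle\zeta,u\rangle_m-c\|u\|_\mu^2\bigr)\lesssim m^{-\kappa_*}\Gamma_m ,
\]
with a constant that also depends on $c$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{general}]
Let $\Delta$ be the maximum in Proposition \ref{noise} for $c=1/(8C_2)$, and choose $\widehat u$ as before. Lemma \ref{basic} and Proposition \ref{norm} yield
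\[
\|\widehat u\|_\mu^2\le C_2\bigl(C\epsilon_J^2+R+Z+4\Delta-4\langle\zeta,u^*\rangle_m\bigr)+\tfrac12\|\widehat u\|_\mu^2 .
\]
The function $u^*$ is nonrandom, so $\E\langle\zeta,u^*\rangle_m=0$ by (A3). Absorb the last term, take expectations, and apply \eqref{size}.
\end{proof}

\subsection{Proofs of Theorem \ref{lower} and Proposition \ref{failure}}

The lower bounds use a process with rare long runs, constructed in Section \ref{s:runs}.

\begin{lemma}\label{runs}
Let $N\ge1$, $1\le k\le m$ and $0\le p\le\min\{\bar\beta_k/2,\,Nk/(4m)\}$. There is a stationary process $(\omega_i)$ in $\{0,\dots,N\}$ with the following properties.
\begin{itemize}
\item[(i)] For some $\bar p\in[p/2,p]$, we have $\mathbb P(\omega_i=l)=\bar p/N$ for every $l\in[N]$.
\item[(ii)] For every $l\in[N]$, the event $O_l=\{l\notin\{\omega_1,\dots,\omega_m\}\}$ has probability at least $1/2$.
\item[(iii)] If $(U_i)$ is i.i.d.\ and independent of $(\omega_i)$, the mixing coefficients of $(\omega_i,U_i)$ are bounded by $\bar\beta$.
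\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}]
Independent uniform inputs are admissible, so $\mathfrak M_m\ge\mathfrak M_m^0\gtrsim m^{-\kappa_1}$ by \cite{stone}.

\textbf{Step 1: The exponent $\kappa_2$.}
Take $N=1$ and the largest $p$ allowed in Lemma \ref{runs}. Put $\X_i=\omega_i\boldsymbol E_{11}$. The targets $0$ and $BX_{11}$ belong to $\mathcal H_B$ and produce the same data on $O_1$. They differ by $B$ at a point of mass $\bar p$. The average of the two risks of any estimator is therefore at least $B^2\bar p/8$. Hence
\begin{equation}\label{twopoint}
\mathfrak M_m^0(\bar\beta)\gtrsim\min\{\bar\beta_k,\,k/m\},\qquad 1\le k\le m .
\end{equation}
For polynomial $\bar\beta$, the choice $k=\lceil m^{1/(r+1)}\rceil$ gives $m^{-\kappa_2}$.

\textbf{Step 2: The equivalence.}
Sufficiency is Theorem \ref{main} with $r=a$. Conversely, suppose that $\mathfrak M^0_m=\mathcal O(m^{-\kappa_1})$. By \eqref{twopoint} there is $C'$ with $\min\{\bar\beta_k,k/m\}\le C'm^{-a/(a+1)}$ whenever $k\le m$. For large $k$, take $m=\lfloor(k/(2C'))^{a+1}\rfloor\ge k$. Then $k/m\ge2C'm^{-a/(a+1)}$, which forces $\bar\beta_k\le C'm^{-a/(a+1)}=\mathcal O(k^{-a})$.

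\textbf{Step 3: The exponent $\kappa_3$.}
The definition of $\kappa_3$ is equivalent to
\begin{equation}\label{k3}
\Bigl(1-\frac{\kappa_3}a\Bigr)\frac r{r+1}=\frac{\kappa_3}2 .
\end{equation}
Take $N=\lceil m^{\kappa_3/a}\rceil\le m$ and $k=\lceil(m/N)^{1/(r+1)}\rceil\le m$. By \eqref{k3}, the quantities $k^{-r}$, $Nk/m$ and $N^{-\gamma/D}$ are all of order $m^{-\kappa_3/2}$.

Choose points $z_1,\dots,z_N$ in the cube at mutual distances $\gtrsim N^{-1/D}$. Smooth bumps with disjoint supports show that $\mathcal H_B$ interpolates arbitrary values in $[0,c_0N^{-\gamma/D}]$ at these points, for some constant $c_0>0$. Apply Lemma \ref{runs} with $p=cm^{-\kappa_3/2}$. Here $c$ is small enough that $p$ is admissible and $p\le c_0N^{-\gamma/D}$.

Let the $U_i$ be uniform on $[N]$. Put $\X_i=z_{\omega_i}$ if $\omega_i\ne0$, and $\X_i=z_{U_i}$ otherwise. Then $\mu$ is uniform on $z_1,\dots,z_N$, and $\mathbb P(\omega_i=l\mid\X_i=z_l)=\bar p$. For $\tau\in\{0,1\}^N$, set $\tau_0=0$, choose $f_\tau\in\mathcal H_B$ with $f_\tau(z_l)=\bar p\,\tau_l$, and let
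\[
Y_i=\tau_{\omega_i}+\xi_i,\qquad \zeta_i=\tau_{\omega_i}-f_\tau(\X_i).
\]
Condition (A3) holds, and the mixing condition holds by Lemma \ref{runs}(iii). On $O_l$ the data do not depend on $\tau_l$. Averaging over uniform $\tau$, the expected squared error of any estimator at each $z_l$ is at least $\bar p^2/8$. Thus $\mathfrak M_m(\bar\beta)\gtrsim m^{-\kappa_3}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{failure}]
Apply Lemma \ref{runs} with $\bar\beta_l=\min\{1,c_\beta l^{-r}\}$, $k=\lceil(m/N)^{1/(r+1)}\rceil$ and $p\asymp(N/m)^{r/(r+1)}$. Let $\X_i=(\omega_i/N)\boldsymbol E_{11}$ and $f_0\equiv B$. Let $\widehat f$ equal the truncated mean response at each observed grid point, and zero at the other grid points. It minimizes the loss among all functions bounded by $B$. Its expected risk is at least $\sum_{l\in[N]}\mathbb P(O_l)B^2\bar p/N\ge B^2\bar p/2$.
\end{proof}

\subsection{Proof of Theorem \ref{free}}

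We use a counting bound that rests on the work of Karpinski and Macintyre \cite{km}. Bounds on VC dimension of this kind have been applied to Transformers in \cite{jiao,he}. We need the growth function itself, because passing through the VC dimension would cost a logarithm.

\begin{lemma}[\cite{ab}, Theorem 8.14]\label{count}
Suppose $h(\theta,x)\in\{0,1\}$, with $\theta\in\R^P$ and a real vector $x$, is computed in at most $t$ steps. Each step is an arithmetic operation, a jump on a comparison, an output or an exponentiation, and at most $q$ steps are exponentiations. On any $M\ge P$ inputs, the maps $h(\theta,\cdot)$ produce at most
\[
2^{(P(q+1))^2/2}\bigl(9P(q+1)2^t\bigr)^{5P(q+1)}\bigl(eM2^t/P\bigr)^P
\]
different patterns.
\end{lemma}

A Transformer with $P$ parameters and at most $H_0$ heads is evaluated in $\mathcal O(P)$ steps, of which at most $n^2H_0$ are exponentiations. Consider the tests $f(\X)>y$ and $|f(\X)-f_0(\X)|>y$ on its truncated output $f$. We supply $B$ and $f_0(\X)$ as inputs, and treat $y$ either as an input or as one more parameter. In each case the maximal number $\Pi(M)$ of patterns on $M$ inputs satisfies
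\begin{equation}\label{growth}
\log\Pi(M)\lesssim P^2+P\log(eM).
\end{equation}

\begin{proof}[Proof of Theorem \ref{free}]
(1) Here $H_0=1$ and $P\asymp2^J$. Condition on the inputs. Apply \eqref{growth} to the $\mathcal O(m^2)$ pairs $(\X_i,y)$ with $y\in m^{-1}\mathbb Z\cap[-B,B]$. Two functions with the same pattern differ by at most $1/m$ at every $\X_i$.

Form $\U$ from one representative of $f-f_0$ for each pattern. Add $u^*=f_{tr,B}\circ g_J-f_0$, with $g_J$ as in \eqref{approx} below. Then $\|u^*\|_\infty\lesssim\epsilon_J$, and $\log|\U|\lesssim4^J$ by \eqref{size}. Lemma \ref{basic} shows that, with probability at least $1-2e^{-t}$,
\[
\|\widehat f-f_0\|_m^2\lesssim\epsilon_J^2+(4^J+t)/m .
\]
The relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{bbl} implies that, with probability at least $1-4e^{-t}$, every set $Q$ in a class with growth function $\Pi$ satisfies
\[
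\mu(Q)\le2\mu_m(Q)+4(\log\Pi(2m)+t)/m .
\]
Apply it to all the sets $\{|f-f_0|>y\}$ and integrate against $2y\,dy$ over $[0,2B]$. This gives $\|\widehat f-f_0\|_\mu^2\le2\|\widehat f-f_0\|_m^2+C(4^J+t)/m$. Now take $t=m^{D/(2\gamma+D)}+\log6$.

(2) Let $\epsilon^2\asymp m^{-\kappa_1}$ bound the risk; we may assume that $m$ is large. Every member of $\mathcal H_B$ is then within $\epsilon$ of the class in $L^2$. The usual construction with disjoint bumps and the Varshamov--Gilbert bound gives $\lceil\exp(c\epsilon^{-D/\gamma})\rceil$ members of $\mathcal H_B$ at mutual $L^2$ distances at least $4\epsilon$. The class thus contains that many functions at mutual distances at least $2\epsilon$.

Any two of these differ by more than $\epsilon$ on a set of measure at least $3\epsilon^2/(4B^2)$. By a union bound, some collection of $\mathcal O(\epsilon^{-2-D/\gamma})$ points meets all these sets. Thresholds in $\epsilon\mathbb Z\cap[-B,B]$ then distinguish the functions. So \eqref{growth} gives $\epsilon^{-D/\gamma}\lesssim P^2+P\log(1/\epsilon)$, and hence $P\gtrsim\epsilon^{-D/(2\gamma)}\asymp m^{D/(4\gamma+2D)}$.
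\end{proof}

\section{Proof of Proposition \ref{cover}: Construction and Covering of Transformers}\label{s:cover}

We quote Nagler's theorem with his width parameter equal to $2$.

\begin{lemma}[\cite{nagler}, Theorem 3.1]\label{nagler}
There are $A\in\mathbb N_{\ge1}$ and $C_0\ge1$, depending only on $\gamma$ and $D$, with the following property. Let $f$ lie in the unit ball of $C^{s,\lambda}([0,1]^D)$, with H\"older constants measured in the $\ell^\infty$ distance. For every $L\in\mathbb N_{\ge1}$ there is a ReLU network $\phi$ with $AL$ hidden layers, width at most $2A$ and all parameters in $[-1,1]$ such that $\|\phi-f\|_\infty\le C_0L^{-2\gamma/D}$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{cover}]
\textbf{Step 1: Approximate the target at every exit.}
We first collect the input in one token, as in \cite[Lemma 8]{lai}. The embedding appends the $k$-th unit vector of $\R^n$ to token $k$. At that token, the first block computes the $D$ numbers
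\[
\sigma_R\bigl(X_{ik}+\mathbf 1\{l=k\}-1\bigr)=X_{ik}\mathbf 1\{l=k\},\qquad (i,l)\in[d]\times[n],
\]
and appends $D$ zeros. Take $\boldsymbol W_K=\boldsymbol W_Q=0$, $\boldsymbol W_V=(\boldsymbol I\ \ 0)$ and $\boldsymbol W_O=(0\ \ n\boldsymbol I)^\top$. Attention is then uniform, and it writes the flattened input $x\in[0,1]^D$ into the last $D$ coordinates.

In the last block, $D$ channels carry $x$ through all layers. This is possible because $x\ge0$. Let $\phi_j$ be the network given by Lemma \ref{nagler} for $f_0/(\sqrt DB)$ and $L=2^j$. Place its hidden layers in the other $2A$ channels of layers $\ell_{j-1}+1,\dots,\ell_j$, and let $g_j=\sqrt DB\phi_j$. All weights lie in $[-\Lambda,\Lambda]$. With $g_0=0$ we have
\begin{equation}\label{approx}
\|g_j-f_0\|_\infty\le\tfrac b2\,\epsilon_j,\qquad 0\le j\le J .
\end{equation}
Hence $|g_j-g_{j-1}|\le b\epsilon_{j-1}$. By induction, no truncation in \eqref{exits} is active and $F_j=g_j$ for all $j$. Set $u^*=g_J-f_0$.

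\textbf{Step 2: Cover the partial predictions.}
Now let the weights be arbitrary in $[-\Lambda,\Lambda]$. The function $F_j$ depends on only $\mathcal O(2^j)$ of them. Consider two choices of weights that differ by at most $\delta$ in each coordinate.

The output of the attention layer is a locally Lipschitz function of $\X$ and of a fixed number of weights. On our compact domain it is therefore bounded and Lipschitz, with constants independent of $J$. Let $h_l$ and $\widetilde h_l$ be the hidden states of the last block under the two choices, and put $G=(W+2D+1)\Lambda$. Induction gives
\[
\|h_l\|_\infty\le CG^l,\qquad
\|h_l-\widetilde h_l\|_\infty\le G\|h_{l-1}-\widetilde h_{l-1}\|_\infty+CG^l\delta .
\]
So each of $g_1,\dots,g_j$ changes by at most $e^{C2^j}\delta$. The value $F_j$ is the median of $g_j$ and $F_{j-1}\pm b\epsilon_{j-1}$, and the median is $1$-Lipschitz for the maximum norm. Thus $F_j$ also changes by at most $e^{C2^j}\delta$.

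For $0<\varsigma\le1$, a grid in the weights now yields a $\varsigma$-cover of $\F_j$ in the supremum norm, with centres in $\F_j$. The logarithm of its cardinality is at most
\begin{equation}\label{entropy}
C2^j\bigl(2^j+\log(1/\varsigma)\bigr).
\end{equation}
Take $j=J$ and $\varsigma=1/m$, subtract $f_0$ from the centres, and add $u^*$. This defines $\U$. Property (i) holds, and $\log|\U|\lesssim4^J$ by \eqref{size}.

\textbf{Step 3: Pass to coarser scales.}
For every choice of weights, \eqref{exits} gives
\[
\|F_J-F_j\|_\infty\le b\sum_{i\ge j}\epsilon_i\lesssim\epsilon_j .
\]
The case $j=0$ shows that $\U$ is uniformly bounded, so we may set $u_0=0$ and $u_J=u$. For $0<j<J$, use \eqref{entropy} with $\varsigma=\epsilon_j$. We obtain at most $e^{C4^j}$ functions such that each $u\in\U$ is within $\delta_j=C\epsilon_j$ of one of them, say $v$. Put $u_j=v-f_{tr,\delta_j}\circ v$. Then
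\[
|u_j|=(|v|-\delta_j)_+\le|u|,\qquad \|u-u_j\|_\infty\le2\delta_j .
\]
This proves (ii) and (iii).
\end{proof}

\section{Proof of Proposition \ref{norm}: Comparison of Norms}\label{s:norm}

We use Berbee's coupling lemma in its sequential form; see also \cite{dmr}.

\begin{lemma}[\cite{berbee}]\label{berbee}
Let $U_1,\dots,U_q$ be random vectors. On an extension of the probability space there are independent $U_1^*,\dots,U_q^*$ such that $U_i^*$ has the law of $U_i$ and $\mathbb P(U_i\ne U_i^*)\le\beta((U_1,\dots,U_{i-1}),U_i)$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{norm}]
\textbf{Step 1: Reduce to level sets.}
For $u\in\U$ and $j\in[J]$, let $Q_j(u)=\{|u_j|>C_1\epsilon_j\}$. By Proposition \ref{cover}(ii),
\[
\{|u|>2C_1\epsilon_j\}\subset Q_j(u)\subset\{|u|>C_1\epsilon_j\}.
\]
Recall that $|u|\le C_1\epsilon_0$. At a given point, consider the first $j\in[J]$ with $|u|>2C_1\epsilon_j$, if there is one. The point lies in $Q_j(u)$, and $|u|\le2C_1\epsilon_{j-1}$ there. This proves the first of the pointwise inequalities
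\begin{equation}\label{layers}
u^2\lesssim\epsilon_J^2+\sum_{j=1}^J\epsilon_j^2\mathbf 1_{Q_j(u)},
\qquad
\sum_{j=1}^J\epsilon_j^2\mathbf 1_{Q_j(u)}\lesssim u^2 .
\end{equation}
The second follows by summing a geometric series.

Let $\mathcal Q_j=\{Q_j(u):u\in\U\}\cup\{\emptyset\}$, so that $\log|\mathcal Q_j|\lesssim4^j$. Define
\[
Z_j=\max_{Q\in\mathcal Q_j}\bigl(\tfrac12\mu(Q)-\mu_m(Q)\bigr)\ge0,
\qquad Z=\sum_{j=1}^J\epsilon_j^2Z_j .
\]
Integrate the first inequality in \eqref{layers} against $\mu$ and the second against $\mu_m$. Since $\mu(Q)\le2\mu_m(Q)+2Z_j$ for $Q\in\mathcal Q_j$, we obtain $\|u\|_\mu^2\le C_2(\|u\|_m^2+\epsilon_J^2+Z)$.

\textbf{Step 2: Independent inputs.}
For independent $\X_1^*,\dots,\X_q^*$ with law $\mu$,
\begin{equation}\label{chernoff}
\E\exp\Bigl(\frac q2\mu(Q)-\sum_{i\le q}\mathbf 1_Q(\X_i^*)\Bigr)
\le\exp\Bigl(q\mu(Q)\bigl(\tfrac12-1+e^{-1}\bigr)\Bigr)\le1 .
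\end{equation}
If the $\X_i$ are independent, \eqref{max} gives $mZ_j\le\log|\mathcal Q_j|+t$ for all $j$, with probability at least $1-Je^{-t}$. This proves the last assertion of the proposition.

\textbf{Step 3: Use a different lag at each scale.}
Fix $j$ and $k\ge1$, and split $[m]$ into its residue classes $I$ modulo $k$. Then
\[
mZ_j\le\sum_I\max_{Q\in\mathcal Q_j}\Bigl(\frac{|I|}2\mu(Q)-\sum_{i\in I}\mathbf 1_Q(\X_i)\Bigr).
\]
Within one class, Lemma \ref{berbee} replaces the $\X_i$ by independent copies and changes at most $|I|\beta_k$ of them in expectation. Each change alters the maximum by at most one. By \eqref{chernoff} and \eqref{max},
\[
\E Z_j\le\beta_k+\frac{k\log|\mathcal Q_j|}m\lesssim\beta_k+\frac{k4^j}m .
\]
Put $r'=\min\{r,a\}$. Condition (A4) also holds with $r'$ in place of $r$. Since $4^j\lesssim m$, the choice $k=\lceil(m/4^j)^{1/(r'+1)}\rceil$ gives $\E Z_j\lesssim(4^j/m)^{r'/(r'+1)}$. Therefore
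\[
\E Z\lesssim m^{-r'/(r'+1)}\sum_{j\ge1}4^{-j(a-r'/(r'+1))}.
\]
The series converges because $r'/(r'+1)<r'\le a$. Finally, $r'/(r'+1)=\min\{\kappa_1,\kappa_2\}$.
\end{proof}

\section{Proof of Proposition \ref{noise}: Serially Correlated Noise}\label{s:noise}

We begin with a bound at one scale. For $0<z\le1$, write $\Psi(z)=\int_z^2y^{-r}\,dy$, and note that $\Psi(z)\ge2^{-r}$.

\begin{lemma}\label{onescale}
Assume (A1), (A3) and (A4). Let $\mathcal G$ be a finite set of functions bounded by $\eta$, with $\log|\mathcal G|\le V$ and $1\le V\lesssim m$. If $0<w\eta\le2$, then
\[
\E\max_{g\in\mathcal G}\bigl(\langle\zeta,g\rangle_m-w\|g\|_\mu^2\bigr)
\lesssim\eta\,(V/m)^{r/(r+1)}\,\Psi(w\eta/2)^{1/(r+1)} .
\]
\end{lemma}

\begin{proof}
Put $z=w\eta/2$ and $\beta_0=1$. Fix $k\ge1$ and let $l_0=\lfloor zk\rfloor$. Cut $[m]$ into consecutive blocks $I$ of length $k$, the last one possibly shorter. The sum $S_I(g)=\sum_{i\in I}\zeta_ig(\X_i)$ is centred and bounded by $k\eta$.

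Two summands at lag $l$ have covariance at most $\|g\|_\mu^2$ by the Cauchy--Schwarz inequality. Their covariance is also at most $2\eta^2\beta_l$ by the definition of total variation. Hence
\[
\E S_I(g)^2\le|I|\,v(g),\qquad
v(g)=2l_0\|g\|_\mu^2+4\eta^2\sum_{l=l_0}^{k-1}\beta_l .
\]
Let $\theta=1/(k\eta)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E\exp(\theta S_I(g)-\theta^2|I|v(g))\le1$.

Apply Lemma \ref{berbee} to the odd blocks of $(\X_i,\zeta_i)$, and then apply \eqref{max} to the independent copies. Replacing block $I$ costs at most $2\eta|I|\beta_k$ in expectation, uniformly in $g$. Thus
\[
\E\max_g\sum_{I\text{ odd}}\bigl(S_I(g)-\theta|I|v(g)\bigr)
\le k\eta V+2\eta\beta_k\sum_{I\text{ odd}}|I| .
\]
The same bound holds for the even blocks. Add the two bounds and use $2\theta l_0\le w$. The expectation in the lemma is then at most
\[
\eta\Bigl(\frac{2kV}m+2\beta_k+\frac4k\sum_{l=l_0}^{k-1}\beta_l\Bigr).
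\]
We have $\beta_l\lesssim(l+1)^{-r}$ and $l_0+1>zk$. The last sum is therefore $\lesssim\int_{zk}^{2k}y^{-r}dy=k^{1-r}\Psi(z)$, and the whole expression is $\lesssim\eta(kV/m+k^{-r}\Psi(z))$. Take $k=\lceil(m\Psi(z)/V)^{1/(r+1)}\rceil$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{noise}]
Write $u=\sum_{j=1}^J(u_j-u_{j-1})$. By Proposition \ref{cover}, the $j$-th increment is bounded pointwise both by $2|u|$ and by $\eta_j=2C_1\epsilon_{j-1}$. It ranges over at most $\exp(2C_14^j)$ functions.

Let $w_j\in(0,1]$ satisfy $4\sum_jw_j\le c$ and $w_j\eta_j\le2$. Then $\sum_jw_j\|u_j-u_{j-1}\|_\mu^2\le c\|u\|_\mu^2$. Apply Lemma \ref{onescale} to each increment. Since $\eta_j/2\ge\epsilon_j$ and $\Psi$ decreases, the expectation in the proposition is $\lesssim\sum_jE_j$, where
\[
E_j=\epsilon_j(4^j/m)^{r/(r+1)}\Psi(w_j\epsilon_j)^{1/(r+1)} .
\]
Define a geometric sequence by
\[
e_j=\epsilon_j^{\min\{1,\,2/(r+1)\}}(4^j/m)^{r/(r+1)} .
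\]
Evaluating $\Psi$ gives
\[
E_j\lesssim
\begin{cases}
e_j,&r<1,\\
e_j\sqrt{\log(2/(w_j\epsilon_j))},&r=1,\\
e_j/w_j,&r>1.
\end{cases}
\]

Both ends of the sequence $(e_j)$ are $\lesssim m^{-\kappa_*}$. Indeed, $e_0=m^{-\kappa_2}$. If $r\ge1$, then $J=J(\kappa_1)$, and $e_J$ is a weighted geometric mean of $\epsilon_J^2$ and $4^J/m$. So $e_J\lesssim m^{-\kappa_1}$ by \eqref{size}. If $r<1$, then $J=J(\kappa_3)$, and $e_J\lesssim m^{-\kappa_3}$ by \eqref{k3}.

The ratio of $(e_j)$ equals one only if $r=a\ge1$, or if $r\le1$ and $a=2r/(r+1)$. In both cases two of the exponents equal $\kappa_*$. Two of them also equal $\kappa_*$ when $r=1$ and $a\le1$.

Suppose that exactly one exponent equals $\kappa_*$. The ratio then differs from one, and it is less than one if $r=1$. Take $w_j=c'\min\{j,J+1-j\}^{-2}$ with a small constant $c'$. The factor multiplying $e_j$ grows at most polynomially in the distance from $j$ to the end where $e_j$ is largest. Hence $\sum_jE_j\lesssim\max\{e_0,e_J\}\lesssim m^{-\kappa_*}$.

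In the remaining cases take $w_j=c'/J$. Then $E_j\lesssim Je_j$, so $\sum_jE_j\lesssim J^2m^{-\kappa_*}$. Since $J\lesssim\log m$, the proof is complete.
\end{proof}

\section{Proof of Lemma \ref{runs}: A Process with Rare Long Runs}\label{s:runs}

Let $(\nu_i)_{i\in\mathbb Z}$ be i.i.d.\ marks. Each equals $l$ with probability $p/(Nk)$ for every $l\in[N]$, and equals $0$ otherwise. Let $\omega_i$ be the latest nonzero mark among $\nu_{i-k+1},\dots,\nu_i$, or $0$ if there is none. This process is stationary.

By symmetry, (i) holds with $\bar p=1-(1-p/k)^k$. As $p\le1/2$, we have $p/2\le1-e^{-p}\le\bar p\le p$.

The sample $\omega_1,\dots,\omega_m$ involves fewer than $2m$ marks. A given $l\in[N]$ appears among them with probability at most $2mp/(Nk)\le1/2$. This proves (ii).

For (iii), the coefficients at lags $l\ge k$ vanish, because past and future then depend on disjoint sets of independent variables. Let $l<k$, and consider the past up to time $i$. Recompute the future after setting $\nu_t=0$ for all $t\le i$. The new future is independent of the past, and it differs from the true future with probability at most $p$. The joint law and the product of the marginals therefore both lie within $p$ of the same product law. The coefficient at lag $l$ is thus at most $2p\le\bar\beta_k\le\bar\beta_l$. \qed

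\section{Conclusions}\label{s:end}

Truncating a Transformer at several depths lets least squares keep the rate $m^{-2\gamma/(2\gamma+dn)}$ under the weakest possible $\beta$-mixing condition for martingale noise. The same construction attains the minimax exponent under slower polynomial mixing and under serially correlated noise.

Several questions remain. We have not determined the logarithmic factors on the boundaries in Theorem \ref{general}. For $r<1$, the depth in that theorem depends on $r$. As in \cite{lai}, all our estimators use the smoothness and the norm bound of the target, and we do not analyse the cost of minimizing the loss.

\end{document}
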